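# A HOMOTOPY METHOD FOR THE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM BEYOND SEMIMONOTONE MATRIX PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Jiang proved that a combined homotopy solves the horizontal linear complementarity problem from almost every positive starting point, provided that the problem is strictly feasible, $N$ is invertible and $(M,N)$ is a $P(\tau,\alpha,\beta)$ pair. We keep $N$ invertible and replace the last hypothesis by two sign conditions on $A=N^{-1}M$. They hold for Eaves' class $L$, for $P_0\cap Q_0$ and for all $Z$-matrices, so $A$ need not be semimonotone. Under these conditions the same homotopy leads to a solution from every positive starting point whose $x$-part lies below a strictly feasible point. A slightly modified homotopy does so for every feasible problem and every positive starting point. The path has a real-analytic parametrization up to its end point. The first sign condition is necessary for convergence on all strictly feasible problems. The class is the largest possible among $R_0$-matrices, which include almost all matrices, and also among $P_0$-matrices.

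**Mathematical subject classification:** Primary: 90C33; Secondary: 65H20.

**Key words:** complementarity problem; homotopy method; semimonotone matrix; topological degree.

## 1. Introduction

Let $M,N$ be real $n\times n$ matrices and let $q\in R^n$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ with
$$Mx-Ny+q=0,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0 .$$

Wang and Jiang [1, Theorem 3.5] assume that $N$ is invertible, that a strictly feasible point exists, and that $(M,N)$ is a $P(\tau,\alpha,\beta)$ pair, a notion adapted from Zhao and Isac [2]. They show that, for almost every positive starting point, their homotopy has a bounded smooth path whose limit points solve the HLCP.

By homogeneity, these pairs are the $P_*$ pairs, whose matrix form is due to Kojima et al. [3]. Stoer and Wechs [4] proved convergence and analyticity of infeasible interior-point paths for solvable problems in that class. Kojima, Megiddo and Noma [5] treated $P_0$ problems under a properness assumption. Kojima, Megiddo and Mizuno [6] treated copositive-plus and strictly semimonotone matrices. In all of these results the matrix is semimonotone. Dutta, Das and Jana [7] studied a different homotopy with a bounded path, and gave a criterion for it to yield a solution.

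Pivoting and linear programming reach further. Lemke's method processes Eaves' class $L$ [8], which contains $P_*$ [9]. It also processes $P_0\cap Q_0$ [10]; see Doverspike [11] for related conditions on degenerate complementary cones. Problems with $Z$-matrices or hidden $Z$-matrices reduce to linear programs [12].

Our aim is to find out for which pairs the homotopy of [1] works. For invertible $N$ we define $L^\sharp$ pairs by two conditions (C1) and (C2) on $A=N^{-1}M$, and we prove the following.

1. The class contains the $P(\tau,\alpha,\beta)$ pairs and all pairs for which $A$ is in $L$, is in $P_0\cap Q_0$, or is a $Z$-matrix (Lemma 2.7).
2. For an $L^\sharp$ pair, the homotopy of [1] reaches a solution from every positive $(x^0,y^0)$ such that $x^0$ lies below a strictly feasible point. A modified homotopy reaches one from every positive starting point whenever the problem is feasible, and no feasible point has to be known (Theorem 3.5).
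3. If (C1) fails, both homotopies fail for some $q$ on an open set of strictly feasible starting points. If $A\in R_0\cup P_0$, the method works for all strictly feasible data exactly when the pair is an $L^\sharp$ pair (Theorem 3.7).

The boundedness proof in [1] estimates the complementarity products. Ours shows instead that a certain transposed matrix has degree one all along the path, which rules out escape to infinity.

Vector inequalities are componentwise. We write $E$ for the identity matrix, $e$ for the vector of ones, $X=\operatorname{diag}(x)$, and $\operatorname{supp}x=\{i: x_i\ne0\}$. The complement of $J\subseteq\{1,\dots,n\}$ is $\bar J$, and $A_{JJ}$ is the principal submatrix on $J$.

Section 2 collects the tools, defines the class and compares it with known classes. Section 3 contains the homotopy, the convergence theorem, its converse and some examples.

## 2. Preliminaries and Definitions

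By LCP$(p,A)$ we mean the problem $x\ge0$, $Ax+p\ge0$, $x^T(Ax+p)=0$. A vector $x$ is *feasible* if it satisfies the two inequalities, and *strictly feasible* if it satisfies them strictly. The matrix $A$ is in $R_0$ if LCP$(0,A)$ has only the zero solution. This holds whenever all principal minors are nonzero, hence for almost every $A$.

We use three standard results.

**Lemma 2.1** (parametrized Sard theorem, see [13]). *Let $V,W$ be open subsets of Euclidean spaces, and let $0$ be a regular value of a $C^\infty$ map $\phi:V\times W\to R^m$. Then $0$ is a regular value of $\phi(a,\cdot)$ for almost every $a\in V$.*

**Lemma 2.2** (normalization, see [14, Chapter 4]). *Let $C$ be an irreducible complex affine curve defined over $R$. There are a nonsingular affine curve $\tilde C$ and a finite morphism $\pi:\tilde C\to C$, both defined over $R$, such that $\pi$ is an isomorphism over the nonsingular points of $C$. Being finite, $\pi$ is proper in the Euclidean topology.*

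For $B\in R_0$, let $\deg B$ be the Brouwer degree at $0$ of the map $z\mapsto\min(z,Bz)$ on the unit ball.

**Lemma 2.3** (see [15, Chapter 6]). *The set $R_0$ is open, $\deg$ is locally constant on it, and $\deg E=1$. If $\deg B\neq0$, then LCP$(p,B)$ is solvable for all $p$. In particular, taking $p=-e$, there is $z\ge0$ with $Bz>0$.*

**Definition 2.4** (see [8, 15]). A matrix $A$ is

- *semimonotone* if there is no nonzero $r\ge0$ with $(Ar)_i<0$ for all $i\in\operatorname{supp}r$;
- in $L$ if it is semimonotone and, for every nonzero solution $r$ of LCP$(0,A)$, there are nonnegative diagonal matrices $D_1,D_2$ with $D_2r\ne0$ and $(D_1A+A^TD_2)r=0$;
- in $P_0$ if its principal minors are nonnegative;
- in $Q_0$ if every feasible LCP$(p,A)$ is solvable;
- a *$Z$-matrix* if its off-diagonal entries are nonpositive, and a *nonsingular $M$-matrix* if in addition it has a nonnegative inverse.

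The following facts can be found in [15, Chapter 3]. The transpose of a semimonotone matrix is semimonotone. If $A\in P_0$, then every $w\neq0$ has an index $i$ with $w_i\ne0$ and $w_i(Aw)_i\ge0$; in particular $A$ is semimonotone. Principal submatrices of nonsingular $M$-matrices are nonsingular $M$-matrices.

**Definition 2.5** (see [1]). Let $\tau\ge0$, $\alpha>0$ and $0\le\beta<1$. The pair $(M,N)$ is a *$P(\tau,\alpha,\beta)$ pair* if $Mu=Nv$ implies
$$(1+\tau)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i\le0}u_iv_i\ge-\alpha\|u\|^\beta .$$
It is a *$P_*$ pair* if this holds for some $\tau$ with right-hand side $0$.

Except in Remark 3.8, we assume that **$N$ is invertible**, as in [1]. We put
$$A=N^{-1}M,\qquad p=N^{-1}q,\qquad f(x)=Ax+p .$$
The HLCP is then LCP$(p,A)$ with $y=f(x)$.

**Definition 2.6.** An index set $J$ is *critical* if $A_{JJ}^T\notin R_0$ and there is a vector $r$ with
$$0\ne r\ge0,\qquad \operatorname{supp}r\subseteq J,\qquad (Ar)_J=0,\qquad Ar\ge0. \tag{1}$$
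We call $(M,N)$ an *$L^\sharp$ pair* if the following two conditions hold.

**(C1)** If $\lambda\ge0$ and $(A^T\lambda)_i<0$ for all $i\in\operatorname{supp}\lambda$, then $A^T\lambda\le0$.

**(C2)** For every critical $J$ there is a vector $\lambda$ with
$$0\ne\lambda\ge0,\qquad \operatorname{supp}\lambda\subseteq J,\qquad (A^T\lambda)_J=0,\qquad A^T\lambda\le0. \tag{2}$$

Semimonotonicity forbids the nonzero vectors $\lambda$ considered in (C1), whereas (C1) only restricts them. For $\lambda$ with one nonzero entry, (C1) says that a row with a negative diagonal entry is nonpositive; a similar requirement appears in [16].

Condition (C2) is modelled on Eaves' condition and on property (T) of Aganagić and Cottle [10]. It is vacuous when $A\in R_0$, since a vector satisfying (1) solves LCP$(0,A)$.

**Lemma 2.7.** *Each of the following implies that $(M,N)$ is an $L^\sharp$ pair.*

*(a) $A\in L$.*

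*(b) $(M,N)$ is a $P(\tau,\alpha,\beta)$ pair.*

*(c) $A\in P_0\cap Q_0$.*

*(d) $A=GF^{-1}$, where $G$ is a $Z$-matrix and $F$ is a nonsingular $M$-matrix. With $F=E$ this includes all $Z$-matrices.*

*Proof.* (a) Since $A^T$ is semimonotone, only $\lambda=0$ satisfies the hypothesis of (C1). If $r$ satisfies (1), take $\lambda=D_2r$. Then $A^T\lambda=-D_1Ar$, and (2) follows.

(b) Apply Definition 2.5 to $(su,sv)$, divide by $s^2$ and let $s\to\infty$. This shows that $(M,N)$ is a $P_*$ pair, so $A$ is a $P_*$-matrix. Such matrices belong to $L$ by [9].

(c) Condition (C1) holds as in (a). Let $J$ and $r$ satisfy (1), and suppose that (2) has no solution. By Motzkin's theorem of the alternative, the system
$$(Au)_K<0,\qquad u_{\bar K}\le0 \tag{3}$$
is solvable for $K=J$. Choose a minimal $K$ with $\operatorname{supp}r\subseteq K\subseteq J$ for which (3) is solvable. Then every solution of (3) is positive on $K\setminus\operatorname{supp}r$, since otherwise an index could be removed from $K$.

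Let $u$ solve (3), and split it into positive and negative parts, $u=u^+-u^-$. Choose $p'$ with $(Au^-+p')_K=0$ and with $p'_{\bar K}$ so large that $(Au^\pm+p')_{\bar K}>0$. Then $u^-$ is feasible for LCP$(p',A)$, so this problem has a solution $x$. The vector $v=u^+-x$ satisfies
$$(Av)_K=(Au)_K-(Ax+p')_K<0,\qquad v_{\bar K}=-x_{\bar K}\le0 .$$
Thus $v$ solves (3) and is positive on $K\setminus\operatorname{supp}r$. If $j\notin K$ and $v_j\neq0$, then $x_j>0$, so $(Av)_j=(Au^++p')_j>0$.

For large $s$, the vector $w=v+sr$ is positive on $K$, and $(Aw)_K=(Av)_K<0$. For $j\notin K$ we have $w_j=v_j$ and $(Aw)_j\ge(Av)_j$. Hence $w_i(Aw)_i<0$ whenever $w_i\ne0$. This contradicts $A\in P_0$.

(d) We first prove that
$$\lambda\ge0,\quad (A^T\lambda)_i\le0\ \text{ for all } i\in\operatorname{supp}\lambda\quad\Longrightarrow\quad A^T\lambda\le0 . \tag{4}$$
Put $I=\operatorname{supp}\lambda$ and $c=A^T\lambda$. From $F^Tc=G^T\lambda$ we obtain
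$$(F_{\bar I\bar I})^Tc_{\bar I}=(G_{I\bar I})^T\lambda_I-(F_{I\bar I})^Tc_I\le0 .$$
Since $(F_{\bar I\bar I})^{-1}\ge0$, it follows that $c_{\bar I}\le0$. This proves (4), and hence (C1).

If $J$ is critical, extend a nonzero solution of LCP$(0,A_{JJ}^T)$ by zeros to a vector $\lambda$. Then $(A^T\lambda)_J\ge0$, and $A^T\lambda$ vanishes on $\operatorname{supp}\lambda$. So (4) gives (2). □

The class $L$ contains the copositive-plus and the strictly semimonotone matrices [8], and $P_0\cap Q_0$ contains the row sufficient matrices [15].

**Example 2.1.** Let $N=E$ and
$$M=\begin{pmatrix}1&2\\-1&-1\end{pmatrix}.$$
The principal minors are nonzero, so (C2) is vacuous. For $n=2$, condition (C1) concerns only rows with a negative diagonal entry, so it holds here. Thus this pair and all nearby pairs are $L^\sharp$ pairs, although their matrices are neither semimonotone nor $Z$-matrices.

## 3. Main Results

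Write $\omega=(x,y)$. For $\omega^0=(x^0,y^0)>0$, $b\in R^n$ and $k\in\{1,2\}$, consider
$$H(\omega,\omega^0,\mu)=\begin{pmatrix}(1-\mu)(Mx+q+\mu Nb)-Ny+\mu Ny^0\\ Xy-\mu^kX^0y^0\end{pmatrix}=0 . \tag{5}$$
For $k=1$ and $b=0$ this is the homotopy of [1]. Giving the two blocks separate parameters is part of the framework of [6]. We use (5) in either of two settings.

**(S1)** $k=1$, $b=0$, and $x^0\le\bar x$ for some strictly feasible $\bar x$.

**(S2)** $k=2$, $f(x^0)+b>0$, and the problem has a feasible point $\bar x$.

If the problem is strictly feasible, (S1) allows every strictly feasible $x^0$ and every sufficiently small $x^0>0$. Setting (S2) allows every $\omega^0>0$, for instance with $b=y^0-f(x^0)$. The point $\bar x$ does not occur in (5).

At $\mu=1$ the only solution of (5) is $\omega^0$. At $\mu=0$ its nonnegative solutions are the solutions of the HLCP. Let
$$\mathcal Z=\{(\omega,\mu):\ \omega\ge0,\ 0<\mu\le1,\ H(\omega,\omega^0,\mu)=0\},$$
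and let $\Gamma$ be the connected component of $\mathcal Z$ containing $(\omega^0,1)$. The second block of (5) shows that $\omega>0$ on $\mathcal Z$.

The first lemma follows the argument of [1, Lemma 3.1].

**Lemma 3.1.** *Fix $q,b,k$. For almost every $\omega^0>0$, the set $\Gamma$ is a smooth curve diffeomorphic to $[0,1)$, with end point $(\omega^0,1)$. If $A\in P_0$, this holds for every $\omega^0>0$, and $\mu$ is strictly monotone along $\Gamma$.*

*Proof.* We have
$$\frac{\partial H}{\partial\omega^0}=\begin{pmatrix}0&\mu N\\-\mu^kY^0&-\mu^kX^0\end{pmatrix},\qquad \frac{\partial H}{\partial\omega}=\begin{pmatrix}(1-\mu)M&-N\\ Y&X\end{pmatrix}.$$
The first matrix is nonsingular for $\mu>0$, and the second is nonsingular at $(\omega^0,1)$. By Lemma 2.1, for almost every $\omega^0$ the set $\mathcal Z$ is a one-dimensional manifold whose only boundary point is $(\omega^0,1)$. The component containing that point is therefore diffeomorphic to $[0,1)$.

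If $A\in P_0$, then $(1-\mu)A+X^{-1}Y$ is nonsingular on $\mathcal Z$, and hence so is $\partial H/\partial\omega$. So $\mu$ is a local coordinate everywhere on $\mathcal Z$. □

The next lemma also covers the exceptional starting points. Continuing an analytic branch through its singular points is an idea from bifurcation theory [17].

**Lemma 3.2.** *If $\Gamma$ is bounded, there is a real-analytic map $\gamma:[0,1]\to R^{2n+1}$ with*
$$\gamma(0)=(\omega^0,1),\qquad \gamma([0,1))\subseteq\Gamma,\qquad \gamma(1)=(\omega^*,0),$$
*where $\omega^*$ solves the HLCP.*

*Proof.* System (5) is polynomial, and $\partial H/\partial\omega$ is nonsingular at $P=(\omega^0,1)$. So $P$ lies on exactly one irreducible component $C$ of the complex zero set, and $C$ is a curve that is nonsingular at $P$. By uniqueness, $C$ is invariant under conjugation, so it is defined over $R$.

Take $\pi:\tilde C\to C$ from Lemma 2.2. The point $P$ has a single preimage $\tilde P$, which is real, and $\mu$ is a local coordinate at $\tilde P$. The real points of $\tilde C$ form a closed real-analytic one-dimensional submanifold, without boundary, of a Euclidean space.

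Parametrize the component through $\tilde P$ by arc length as $\varphi(s)$, $s\in R$, with $\varphi(0)=\tilde P$. The map $\varphi$ is analytic, and it is either periodic or injective and proper. Write $\pi(\varphi(s))=(\omega(s),\mu(s))$, and choose the orientation so that $\mu'(0)<0$. Put
$$s^*=\sup\{s>0:\ 0<\mu<1\text{ on }(0,s)\}.$$
On $[0,s^*)$ all products $x_iy_i$ are positive. Hence $\omega(s)>0$ there, and the path stays in $\Gamma$.

Suppose that $s^*=\infty$. Then $\varphi$ is not periodic, so $\pi\circ\varphi$ is proper. This contradicts the boundedness of $\Gamma$. Thus $s^*<\infty$ and $\mu(s^*)\in\{0,1\}$.

If $\mu(s^*)=1$, then $\omega(s^*)=\omega^0$, so $\varphi(s^*)=\tilde P$ and $s^*$ is a period. Then $\mu(s^*-\varepsilon)=\mu(-\varepsilon)>1$ for small $\varepsilon>0$, which is impossible. Therefore $\mu(s^*)=0$, and $\gamma(s)=\pi(\varphi(s^*s))$ has the required properties. □

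To prove boundedness we use the open cone
$$U=\{u\in R^n:\ \min(u,Au)<0\}.$$
Let $U_0$ be the connected component of $U$ that contains $\{u:u<0\}$.

**Lemma 3.3.** *Let $(M,N)$ be an $L^\sharp$ pair, let $u\in U_0$, and put $J=\{i:u_i\ge0\}$. There is no nonzero $r\ge0$ with $\operatorname{supp}r\subseteq J$ and $(Ar)_J\le0$ that satisfies either*

*(i) $(Ar)_i<0$ for all $i\in\operatorname{supp}r$, or*

*(ii) $Ar\ge0$.*

*Proof.* For $\theta\in[0,1]^n$ put $\Theta=\operatorname{diag}(\theta)$ and $B_\theta=\Theta A+E-\Theta$. For $v\in U$ let
$$T(v)=\{\theta\in[0,1)^n:\ B_\theta v<0\}.$$
This set is convex. It is also nonempty: take $\theta_i=0$ where $v_i<0$, and $\theta_i$ close to $1$ elsewhere.

*Step 1: $B_\theta^T\in R_0$ for all $v\in U$ and $\theta\in T(v)$.* Let $\nu$ solve LCP$(0,B_\theta^T)$, and put $\lambda=\Theta\nu$. Then
$$B_\theta^T\nu=A^T\lambda+(E-\Theta)\nu .$$
This vector vanishes on $\operatorname{supp}\nu$, so $(A^T\lambda)_i=-(1-\theta_i)\nu_i<0$ there. Since $\operatorname{supp}\lambda\subseteq\operatorname{supp}\nu$, condition (C1) gives $A^T\lambda\le0$. For $i\notin\operatorname{supp}\nu$ we then have
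$$0\le(B_\theta^T\nu)_i=(A^T\lambda)_i\le0 .$$
Hence $B_\theta^T\nu=0$, and so $\nu^TB_\theta v=0$. As $B_\theta v<0$, this forces $\nu=0$.

*Step 2: $\deg B_\theta^T=1$ for all $v\in U_0$ and $\theta\in T(v)$.* By Step 1 and Lemma 2.3, $\deg B_\theta^T$ takes a single value $\delta(v)$ on the convex set $T(v)$. A vector $\theta\in T(v)$ also lies in $T(v')$ for all $v'$ near $v$. So $\delta$ is locally constant on $U$. For $v<0$ we may take $\theta=0$, which gives $\delta(v)=\deg E=1$. Hence $\delta=1$ on $U_0$.

*Step 3: exclusion of $r$.* Observe that
$$B^T\in R_0,\quad \deg B^T=1,\quad r\ge0,\quad Br\le0\quad\Longrightarrow\quad r=0. \tag{6}$$
Indeed, Lemma 2.3 gives $z\ge0$ with $B^Tz>0$, while $r^TB^Tz\le0$.

Let $B(\varepsilon)$ denote $B_\theta$ with $\theta_i=1-\varepsilon$ on $J$ and $\theta_i=0$ on $\bar J$. For small $\varepsilon>0$ this $\theta$ belongs to $T(u)$, so $\deg B(\varepsilon)^T=1$. If $r$ is as in the statement, then
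$$(B(\varepsilon)r)_J=(1-\varepsilon)(Ar)_J+\varepsilon r_J,\qquad (B(\varepsilon)r)_{\bar J}=0 .$$

In case (i), $B(\varepsilon)r\le0$ for small $\varepsilon>0$. This contradicts (6).

In case (ii), $r$ satisfies (1) and $B(0)r=0$. Suppose that $A_{JJ}^T\in R_0$. Then the block triangular matrix
$$B(0)^T=\begin{pmatrix}A_{JJ}^T&0\\ (A_{J\bar J})^T&E\end{pmatrix}$$
is in $R_0$, and its degree is $1$ by local constancy. This again contradicts (6).

So $J$ is critical, and (C2) supplies a vector $\lambda$ satisfying (2). Since $(Au)_J<0$ and $u_{\bar J}<0$, we get
$$0>\lambda^TAu=\sum_{j\notin J}(A^T\lambda)_ju_j\ge0,$$
which is a contradiction. □

**Lemma 3.4.** *If $(M,N)$ is an $L^\sharp$ pair and (S1) or (S2) holds, then $\Gamma$ is bounded.*

*Proof.* Choose a small $\varepsilon>0$ and set
$$\hat x(\mu)=\bar x+\varepsilon e\ \text{ under (S1)},\qquad \hat x(\mu)=(1-\mu)\bar x+\mu(x^0+\varepsilon e)\ \text{ under (S2)}.$$
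Since $f$ is affine, in both settings
$$\hat x(\mu)>\mu^{k-1}x^0,\qquad f(\hat x(\mu))+\mu b>0\qquad(0<\mu\le1). \tag{7}$$

Let $(x,y,\mu)\in\mathcal Z$ with $\mu<1$. Put $t=\mu/(1-\mu)$ and $g=f(x)+\mu b$. The first block of (5) reads $y=(1-\mu)g+\mu y^0$. Substituting this into the second block gives
$$g_i=t\,y_i^0\left(\frac{\mu^{k-1}x_i^0}{x_i}-1\right),\qquad i=1,\dots,n. \tag{8}$$

Put $u=x-\hat x(\mu)$. If $u_i\ge0$, then $g_i<0$ by (7) and (8), and therefore
$$(Au)_i=g_i-\big(f(\hat x(\mu))+\mu b\big)_i<0 .$$
Thus $u\in U$. At $\mu=1$ we have $u=x^0-\hat x(1)<0$. As $u$ is continuous on the connected set $\Gamma$, it follows that $u\in U_0$ throughout $\Gamma$.

Suppose that $(x^l,y^l,\mu_l)\in\Gamma$, $l\ge1$, and $\|x^l\|\to\infty$. Then $\mu_l<1$ for large $l$; define $t_l,g^l,u^l$ as above. After passing to a subsequence, the set $J=\{i:u^l_i\ge0\}$ does not depend on $l$, and
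$$\frac{x^l}{\|x^l\|}\to r,\qquad \frac{t_l}{\|x^l\|}\to\eta\in[0,\infty].$$
Here $0\ne r\ge0$. Since $\hat x$ is bounded, $u^l/\|x^l\|\to r$. Hence $\operatorname{supp}r\subseteq J$, and $(Au^l)_J<0$ gives $(Ar)_J\le0$.

We also have $g^l/\|x^l\|\to Ar$. For $i\in\operatorname{supp}r$ we have $x_i^l\to\infty$, so (8) shows that $\eta$ is finite and $(Ar)_i=-\eta y_i^0$. If $\eta>0$, then $r$ satisfies (i) of Lemma 3.3. If $\eta=0$, the inequality $g^l\ge-t_ly^0$ from (8) gives $Ar\ge0$, which is (ii).

Both cases are impossible, so $x$ is bounded on $\Gamma$. By the first block of (5), so is $y$. □

**Theorem 3.5.** *Let $N$ be invertible and let $(M,N)$ be an $L^\sharp$ pair. Fix $q,b,k$, and let $\omega^0>0$ satisfy (S1) or (S2).*

*(a) For every such $\omega^0$, the set $\Gamma$ is bounded. It contains a path from $(\omega^0,1)$ that converges to a point $(\omega^*,0)$, where $\omega^*$ solves the HLCP. The path, including its limit, has a real-analytic parametrization on $[0,1]$.*

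*(b) For almost every such $\omega^0$, the set $\Gamma$ is a smooth curve of finite length and coincides with this path.*

*(c) If $A\in P_0$, then (b) holds for every such $\omega^0$, and $\mu$ decreases strictly along $\Gamma$.*

*Proof.* Part (a) follows from Lemmas 3.4 and 3.2.

Suppose that the conclusion of Lemma 3.1 holds, and identify $\Gamma$ with $[0,1)$. The set $\gamma([0,1))$ is connected and contains the end point of $\Gamma$. It lies in no compact subset of $\Gamma$, because $\mu\to0$ along it. Hence it equals $\Gamma$. Its length is finite since $\gamma$ is analytic on $[0,1]$. Parts (b) and (c) now follow from Lemma 3.1. □

In cases (b) and (c), the curve is described by the usual arc-length differential equation, as in [1, Theorem 3.6].

**Corollary 3.6.** *Let $(M,N)$ be an $L^\sharp$ pair, for instance any pair in Lemma 2.7. Take $k=2$, any $\omega^0>0$, and $b=y^0-f(x^0)$. Then the following are equivalent: the HLCP is feasible; $\Gamma$ is bounded; the HLCP is solvable.*

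*Proof.* Apply Lemmas 3.4 and 3.2, and note that a solution is feasible. □

For the converse we ask much less than Theorem 3.5 provides. Fix $k\in\{1,2\}$ and $b=0$. Call the pair *convergent* if, for every $q$ and almost every $\omega^0>0$ with $x^0$ strictly feasible, the closure of $\Gamma$ contains a point with $\mu=0$. By Theorem 3.5, every $L^\sharp$ pair is convergent.

**Theorem 3.7.** *Let $N$ be invertible, $k\in\{1,2\}$ and $b=0$.*

*(a) If (C1) fails, there are a vector $q$ and a nonempty open set of points $\omega^0>0$, with $x^0$ strictly feasible, for which $\mu>1/2$ throughout $\Gamma$.*

*(b) Every convergent pair satisfies (C1) and has $A\in Q_0$.*

*(c) If $A\in R_0\cup P_0$, the pair is convergent if and only if it is an $L^\sharp$ pair. For $A\in R_0$ this is equivalent to (C1), and for $A\in P_0$ it is equivalent to $A\in Q_0$.*

*Proof.* (a) There is $\lambda\ge0$, with nonempty support $I$, such that $c=A^T\lambda$ satisfies $c_I<0$ and $c_m>0$ for some $m\notin I$. Scale $\lambda$ so that $c_m=1$, and put
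$$\kappa=\|A\|_\infty\Big(2+\frac{3}{\min_{i\in I}|c_i|}\Big),$$
where $\|A\|_\infty$ is the largest absolute row sum.

Choose positive vectors $x^0,y^0,w$ such that
$$x^0<2e,\qquad x_m^0>1,\qquad \sum_{i\ne m}|c_i|x_i^0+\lambda^Tw+\lambda^Ty^0<\tfrac12, \tag{9}$$
$$y_j^0>2\kappa\quad(j\notin I),\qquad w_m>y_m^0+\kappa. \tag{10}$$
This is possible because (9) does not involve $y^0_{\bar I}$ or $w_{\bar I}$. Set $q=N(w-Ax^0)$, so that $w=f(x^0)$. For this fixed $q$, the inequalities (9), (10) and $w>0$, with $w=f(x^0)$, define a nonempty open set of starting points. Fix any point of that set.

Consider the closed subset
$$\mathcal Z'=\{(x,y,\mu)\in\mathcal Z:\ \mu\ge\tfrac12,\ \ x_j\le2x_j^0\text{ for all }j\notin I\}$$
of $\mathcal Z$. We claim that its defining inequalities are strict at each of its points. This is clear when $\mu=1$.

For $\mu<1$, put $t=\mu/(1-\mu)\ge1$ and $z=y/(1-\mu)>0$. By (5),
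$$z=A(x-x^0)+w+ty^0,\qquad x_iz_i=t\mu^{k-1}x_i^0y_i^0\le t\,x_i^0y_i^0 . \tag{11}$$
We have $\lambda^Tz>0$, and $|x_j-x_j^0|\le x_j^0$ for $j\notin I$. Together with (9), these give
$$0<\sum_{i\in I}|c_i|x_i<x_m-x_m^0+\frac t2<3t . \tag{12}$$
It follows that $\|A(x-x^0)\|_\infty\le\kappa t$. For $j\notin I$, relations (10) and (11) now yield $z_j>ty_j^0/2$, and hence $x_j<2x_j^0$.

If $\mu=1/2$, then $t=1$, and (10) and (11) yield $z_m>2y_m^0$. Hence $x_m<x_m^0/2$, so $x_m-x_m^0+1/2<0$. This contradicts (12), and the claim is proved.

Thus $\mathcal Z'$ is both open and closed in $\mathcal Z$, and it contains $(\omega^0,1)$. Therefore $\Gamma\subseteq\mathcal Z'$, and $\mu>1/2$ on $\Gamma$.

(b) Condition (C1) follows from (a). For a convergent pair, every strictly feasible LCP$(p,A)$ is solvable. If LCP$(p,A)$ is only feasible, then LCP$(p+\varepsilon e,A)$ is strictly feasible for every $\varepsilon>0$. The vectors $p$ with a solvable problem form a finite union of polyhedral cones, which is closed. Hence $A\in Q_0$.

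(c) Combine (b) with Theorem 3.5. For $A\in R_0$, recall that (C2) is vacuous. For $A\in P_0$, use Lemma 2.7(c). □

We do not know whether (C2) is necessary when $A\notin R_0\cup P_0$. No bound on the cost of following $\Gamma$ is claimed.

**Remark 3.8.** A $P(\tau,\alpha,\beta)$ pair with singular $N$ is covered after exchanging some variables. If $(M+N)u=0$, the $P_*$ inequality for $(u,-u)$ gives $u=0$. So $\det(M+N)\ne0$. By multilinearity, some matrix whose $i$th column is the $i$th column of $M$ or of $N$ is nonsingular. Exchanging the corresponding $x_i$ and $y_i$ makes $N$ invertible and preserves the $P_*$ property.

The paper [1] reports successful runs on two pairs that do not satisfy its hypotheses. The results above apply to both.

**Example 3.1.** In [1, Example 3.2],
$$A=\begin{pmatrix}0&-2&0\\-3&0&0\\0&0&-1\end{pmatrix},\qquad p=\begin{pmatrix}4\\6\\2\end{pmatrix},\qquad x^0=y^0=e .$$
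The matrix is a $Z$-matrix and is not semimonotone. Since $f(e)=(2,3,1)^T>0$, setting (S1) holds. Theorem 3.5 therefore guarantees a path from this starting point to a solution.

**Example 3.2.** In [1, Example 3.3],
$$A=\begin{pmatrix}1&-2&3&-4\\-1&2&-3&1\\1&-3&1&-5\\-2&-4&3&1\end{pmatrix}.$$
For $\lambda=(1,0,0,1)^T$ we get $A^T\lambda=(-1,-6,6,-3)^T$, so (C1) fails. By Theorem 3.7, the reported success depends on the data. For a suitable $q$, the method fails on an open set of strictly feasible starting points.

**Example 3.3.** For $P(\tau,\alpha,\beta)$ pairs, [1] needs no upper bound on $x^0$. In the larger class, the bound in (S1) cannot be dropped. Take $n=1$, $M=-1$, $N=1$ and $q=1$. This is an $L^\sharp$ pair, and (S1) allows exactly $0<x^0<1$.

For $k=1$ and $b=0$, equation (5) becomes
$$x(1-x+ty^0)=ty^0x^0,\qquad t=\frac{\mu}{1-\mu}.$$
At $ty^0=1$ it reads $x(2-x)=x^0$, which has no real solution if $x^0>1$. So the homotopy of [1] fails for every $x^0>1$. Under (S2), the path reaches a solution from every positive starting point.
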